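# Isoperimetry and MCMC on Manifolds Defined by Random Homogeneous Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Hamiltonian Monte Carlo samples from the solution set of a system of nonlinear equations, but its original convergence theorem assumes that this set is connected and gives no rate. We study the solution set, in the unit sphere of $\mathbb R^n$, of $m\le\alpha n$ independent Gaussian (Kostlan) homogeneous polynomials of bounded degree. We allow any fixed $\alpha<1$, that is, any density below the one at which solutions disappear. With probability $1-e^{-cn}$, this manifold satisfies the isoperimetric inequality of the round sphere, up to a constant factor, for all sets of measure at least $e^{-cn}$. So does every smooth Gibbs distribution on it at sufficiently high constant temperature. For these targets, a safeguarded Constrained Langevin chain with exact projections reaches error $\varepsilon$ from a $W$-warm start in $O(\sqrt n\log(W/\varepsilon))$ steps, provided $W/\varepsilon\le e^{cn}$. We also construct a suitable starting point from the equations alone.

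## 1 Introduction

Many distributions in statistics and physics live on a set that is known only through the equations defining it. Brubaker, Salzmann and Urtasun [7] introduced Constrained Hamiltonian Monte Carlo (CHMC) as a general sampler for such sets, along with Langevin and Metropolis variants. Their convergence theorem assumes that the manifold is connected and that the integrator is unambiguous on neighborhoods of a uniform size.

When there are many constraints, these assumptions are hard to check. They also leave the running time open, since a connected manifold can have narrow bottlenecks. Quantitative analyses of manifold samplers take a curvature bound or an isoperimetric constant as input [11, 19], and neither is visible in the equations. It is therefore natural to ask whether these samplers work on a *typical* manifold defined by many nonlinear equations.

The standard model of a typical system is the Kostlan ensemble. In high dimension, the volume of its solution set concentrates [17], its average Euler characteristic has been computed [13], and a single solution can be found efficiently [16]. These results do not say whether a local algorithm can travel between solutions. In many random constraint satisfaction problems it cannot, because the solutions break into clusters well before they cease to exist [1].

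In this paper we prove that, for homogeneous equations of bounded degree, the bulk of the solution set does not break up at any constraint density $\alpha<1$. Down to sets of exponentially small measure, it is as well connected as a sphere. From this we derive polynomial mixing bounds, from warm starts and at high temperature, for the two single-step samplers of [7]. To our knowledge, even the existence of a component containing most of the volume is new in this range.

The proof uses no global curvature bound. We plant a solution in an auxiliary random system and follow it while that system is deformed into the given one, as Beltrán and Pardo [5] do to find complex roots. We show that, off an exponentially small set, the endpoint is a Lipschitz function of the Gaussian input, and that a Lipschitz log-weight makes its law uniform. The manifold then inherits the isoperimetry of Gaussian space.

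We first define the model. We then describe the samplers, state the theorems, and discuss earlier work and limitations. All proofs are in the appendix.

## 2 Random Constraints

Fix $\alpha\in(0,1)$ and $d\ge2$. Let $1\le m\le\alpha n$ and $2\le d_1,\dots,d_m\le d$. Let $\mathcal V$ be the space of systems $F=(F_1,\dots,F_m)$ of the form

$$F_i(x)=\sum_{|a|=d_i}\binom{d_i}{a}^{1/2}F_{i,a}\,x^a,\qquad x\in\mathbb R^n,$$

with norm $\|F\|^2=\sum F_{i,a}^2$. The *Kostlan ensemble* is the standard Gaussian measure $\gamma$ on $\mathcal V$. It is rotation invariant. With $\mathbb S$ the unit sphere, set

$$\mathcal M=\mathcal M_F=\{q\in\mathbb S: F(q)=0\}.$$

Almost surely the constraints have full rank on $\mathcal M$, which is then empty or a smooth manifold of dimension $N=n-1-m$. We write $\Pi_q$ for the orthogonal projection onto its tangent space and $\pi_0$ for its normalized volume. Distances on $\mathcal M$ are geodesic, and are infinite between different components.

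Throughout, $c$ and $C$ are positive constants that depend only on $(\alpha,d)$ and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and assume that $n$ is large in terms of $(\alpha,d)$. The proofs fix three further positive constants $\kappa,\beta,\sigma_0$, which also depend only on $(\alpha,d)$.

The target is $\pi\propto e^{-U}\pi_0$. We call $U$ *admissible* if it is $\mathcal C^5$ on the closed unit ball and satisfies there

$$\|D^kU\|\le\kappa n,\qquad 1\le k\le5,$$

in multilinear operator norm. This is a condition of high, but constant, temperature. The potential need not be convex and may depend on $F$. A distribution $\mu$ is *$W$-warm* if $\mu\le W\pi$.

## 3 Constrained HMC on Random Manifolds

We consider CHMC with identity mass matrix and one RATTLE step per proposal. Following [7], the guidance potential $\hat U=U$ gives *Constrained Langevin*, and $\hat U=0$ gives *Constrained Metropolis*. A point $q\in\mathcal M$ is *regular* if the least singular value of $DF(q)$ is at least $\sigma_0\sqrt n$.

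**Algorithm 1** One step from $q$, with step size $h$

1. With probability $1/2$, or if $q$ is not regular, return $q$.
2. Draw $v\sim\mathcal N(0,\Pi_q)$.
3. Find $q'\in\mathcal M$ with $|q'-q|\le3h\sqrt n$ and $\Pi_q(q'-q)=hv-\frac{h^2}2\Pi_q\nabla\hat U(q)$. If there is none, or if $q'$ is not regular, return $q$.
4. Set $v'=\Pi_{q'}\big((q'-q)/h-\frac h2\nabla\hat U(q')\big)$.
5. Return $q'$ with probability $\min\{1,\exp(U(q)-U(q')+\frac12|v|^2-\frac12|v'|^2)\}$, and otherwise return $q$.

### 3.1 Numerical Simulation

A projection that succeeds in one direction can fail in the other, so some safeguard is needed for detailed balance [14, 18]. Here the tests in steps 1 and 3 serve that purpose. For the systems and step sizes below, they make the solution in step 3 unique, and a contraction mapping finds it. We treat projections onto $\mathcal M$ as exact.

To find a first point, draw a standard Gaussian *seed* $z=(Y,y)$ in $\mathcal Z=\mathcal V\times\mathbb R^n$, and put

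$$x_0=y/|y|,\qquad F^0_i=Y_i-Y_i(x_0)\langle x_0,\cdot\rangle^{d_i}.$$

Then $F^0(x_0)=0$. Let $F^t=F^0\cos t+F\sin t$ for $0\le t\le t_*$, where $t_*$ is a right angle. We follow the zero with the smallest possible velocity:

$$\dot x_t=-\big[DF^t(x_t)(I-x_tx_t^T)\big]^+\dot F^t(x_t).\tag{1}$$

Here $+$ denotes the pseudoinverse. When the solution exists up to time $t_*$, its endpoint $T(z)=x_{t_*}$ lies on $\mathcal M$.

**Algorithm 2** Initialization

1. Draw a seed and integrate (1) with $Cn^{3/4}$ Euler steps.
2. Project the result onto $\mathcal M$ by Gauss–Newton iteration.
3. Make one proposal as in steps 2 and 3 of Algorithm 1, with $\hat U=0$ and $h=\beta n^{-3/4}$, and return it without a Metropolis test.

### 3.2 Convergence

We begin by showing that (1) reaches almost all of the manifold in a stable way. Let $g$ be the standard Gaussian measure on $\mathcal Z$.

**Theorem 1** (Accessibility). *With probability at least $1-e^{-cn}$ over $F$, the manifold $\mathcal M$ is nonempty and the following holds. There are an open set $\Omega\subset\mathcal Z$ on which $T$ is defined and smooth, a smooth $w:\Omega\to\mathbb R$, and an $n^C$-Lipschitz $\chi:\mathcal Z\to[0,1]$ with support in $\Omega$, such that:*

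*(a) $\|DT\|\le C/\sqrt n$, $|\nabla w|\le C$ and $|w|\le C\sqrt n$ on $\Omega$;*

*(b) $g(\chi<1)\le e^{-cn}$;*

*(c) $T$ maps the measure $\chi e^wg$ to $\rho\pi_0$, where $0\le\rho\le1$ and $\int(1-\rho)\,d\pi_0\le e^{-cn}$.*

**Proof:** In appendix. □

The flow (1) changes volume at a rate governed by the mean curvature of the moving manifold. The spherical Hessian of $F_i$ contains a multiple of the identity, which for a general polynomial would make this rate large. By homogeneity that multiple vanishes on the zero set. What remains is controlled by Gaussian estimates at a single point.

We call $F$ *typical* if it lies in the event constructed in the proof of Theorem 1.

**Theorem 2** (Isoperimetry). *Let $F$ be typical and $U$ admissible. Let $A_0,A_1\subset\mathcal M$ be Borel sets at distance at least $r>0$, with $\pi(A_0),\pi(A_1)\ge a\ge e^{-cn}$. Then*

$$\pi\big(\mathcal M\setminus(A_0\cup A_1)\big)\ \ge\ c\,r\sqrt n\;a\sqrt{\log(1/a)}.$$

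*In particular, one connected component of $\mathcal M$ has $\pi$-measure at least $1-e^{-cn}$.*

**Proof:** In appendix. □

The proof pulls a cut of $\mathcal M$ back to seed space. There the potential $U\circ T$ extends to a function that leaves the Gaussian strongly log-concave, and the weight $e^w$ costs only a constant factor.

**Theorem 3** (Convergence). *Let $F$ be typical and $U$ admissible. Let $P$ be the kernel of Algorithm 1, with $h=\beta n^{-3/4}$ for Constrained Langevin and $h=\beta/n$ for Constrained Metropolis. Then $P$ satisfies detailed balance with respect to $\pi$, and for every $W$-warm $\mu$,*

$$\|\mu P^t-\pi\|_{TV}\le\begin{cases}W\big(e^{-ct/\sqrt n}+e^{-cn}\big)&\text{for Constrained Langevin,}\\[2pt] W\big(e^{-ct/n}+e^{-cn}\big)&\text{for Constrained Metropolis.}\end{cases}$$

**Proof:** In appendix. □

This is a conductance argument. It needs control of the integrator only near well-conditioned points, which carry all but an exponentially small part of the mass. Since $W$ may be exponentially large, Algorithm 2 is an adequate start.

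**Theorem 4** (Sampling). *Let $F$ be typical and $U$ admissible. Algorithm 2, followed by $Cn^{3/2}$ Constrained Langevin steps with $h=\beta n^{-3/4}$, produces a point whose law is within $e^{-cn}$ of $\pi$ in total variation. Failure of Algorithm 2 is included in this error.*

**Proof:** In appendix. □

### 3.3 Special Cases

**Uniform sampling:** For $U=0$ the two chains coincide, and the faster rate applies. The factor $\sqrt n$ in Theorem 2 is then optimal. Indeed, a random central slab of width $r$ has expected $\pi_0$-measure $O(r\sqrt n)$, and its two sides have equal measure because $\mathcal M=-\mathcal M$. The density threshold $1$ is also optimal, since $\mathcal M$ is almost surely empty when $m\ge n$.

**Bingham–von Mises–Fisher targets:** The potential $U(q)=-b^Tq-q^TAq$ is admissible when $|b|+2\|A\|\le\kappa n$. The theorems therefore cover this family, one of the test cases of [7], with concentration parameters up to a small multiple of $n$ and under $\alpha n$ random constraints.

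## 4 Discussion

For random homogeneous constraints, we have replaced the connectedness hypothesis of [7] by a quantitative theorem that holds at every fixed density below the satisfiability threshold.

The closest work on this model is that of Subag [17], Kent-Dobias [13], and Montanari and Subag [16]. The last finds a solution even when $n-m$ is of order $\sqrt{n\log n}$, but does not control its distribution. Breiding and Marigliano [6] sample algebraic manifolds by computing their intersections with linear spaces, which here means solving systems with at least $2^m$ complex roots. Functional inequalities with exponentially small errors were used for spherical spin glasses by Huang, Mohanty, Rajaraman and Wu [12], who obtain them by stochastic localization.

Several of our tools are borrowed. The planted start is from [5]. Controlling a flow on Gaussian space through its divergence goes back to Cruzeiro [9], and the stability of Gaussian inequalities under Lipschitz log-weights to Aida and Shigekawa [2]. The conductance argument follows [15], and the $\sqrt n$ rate parallels the Euclidean result of [8]. The new step is to use the solution-tracking homotopy as a transport map.

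The constants deteriorate as $\alpha\to1$. We do not prove that all of $\mathcal M$ is connected, or that the chains mix from every starting point. Non-homogeneous equations, low temperatures, longer trajectories and the regime $n-m=o(n)$ are not covered.

# A Appendix

## A.1 The planted model

For $x\in\mathbb S$, let $J$, $H_i$ and $\Theta_i$ be the restrictions to $x^\perp$ of $DF(x)$, $D^2F_i(x)$ and $D^3F_i(x)$. For matrices and tensors, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Frobenius norm. The polynomial $F_i$ corresponds to a symmetric tensor of Frobenius norm $\|F_i\|$. We use four standard facts.

**(F1)** For fixed $x$, the linear map $F\mapsto(F(x),J,H,\Theta)$ has norm at most $C$ into the Frobenius norm. Under $\gamma$ these four objects are independent, and so are different equations. The row $J_i$ has independent $\mathcal N(0,d_i)$ entries, and the matrices $H_i/\sqrt{d_i(d_i-1)}$ are identically distributed. To see this, take $x=e_1$ and read off the coefficients.

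**(F2)** The norm $\|F\|_*=\max_{0\le k\le d}\sup_{|x|\le2}\|D^kF(x)\|$ satisfies $\|F\|_*\lesssim\|F\|\le n^C\|F\|_*$. With probability at least $1-e^{-n}$ we have $\|F\|_*\lesssim\sqrt n$, also conditionally on $F(x)=0$. Indeed, the equations of a given degree form a multilinear form in at most $d+1$ vectors, with variance at most one at unit vectors. A union bound over a net of size $e^{Cn}$ gives the claim.

**(F3)** If a centered Gaussian vector of dimension at most $n$ has variance at most $t^2$ in every unit direction, its norm is at most $3t\sqrt n$ with probability at least $1-e^{-2n}$.

**(F4)** An $m\times(n-1)$ standard Gaussian matrix has least singular value at least $\sqrt{n-1}-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ [10].

Let $\sigma$ be the least singular value of $J$. We work on the space $\mathcal O$ of triples $\omega=(F,G,x)\in\mathcal V\times\mathcal V\times\mathbb S$ with $\sigma>0$, with metric

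$$\|\delta F\|^2+\|\delta G\|^2+n|\delta x|^2.$$

On $\mathcal O$ define

$$\Gamma=(JJ^T)^{-1},\quad J^+=J^T\Gamma,\quad \Pi=I_{x^\perp}-J^+J,\quad \lambda=\Gamma G(x),$$

$$\tau_i=\operatorname{tr}(\Pi H_i),\qquad \ell=\tfrac12\log\det JJ^T,\qquad R=-\langle\lambda,\tau\rangle.$$

Under the *planted law* $\Lambda$, the point $x$ is uniform, $F$ has law $\gamma$ conditioned on $F(x)=0$, and $G\sim\gamma$ is independent. The Kac–Rice formula [3, Chapter 6] gives

$$\gamma(dF)\,\gamma(dG)\,\mathrm{vol}_{\mathcal M_F}(dx)=Z_0\,e^{\ell}\,\Lambda(d\omega)\tag{2}$$

for a normalizing constant $Z_0$.

By (F4), $\sigma\ge c_*\sqrt n$ with probability at least $1-e^{-cn}$, for a constant $c_*>0$. Let $\tilde\ell=\sum_j\log\max(s_j,c_*\sqrt n)$, where $s_j$ are the singular values of $J$, and let $\ell_0=\mathbb E\tilde\ell$. Then $\ell\le\tilde\ell$, with equality when $\sigma\ge c_*\sqrt n$. Moreover $\tilde\ell$ is $C$-Lipschitz in the Frobenius norm. Gaussian concentration gives

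$$\Lambda(|\ell-\ell_0|>\sqrt n)\le e^{-cn},\qquad \mathbb E_\Lambda e^{2(\ell-\ell_0)}\le C.\tag{3}$$

We collect all the quantities that need to be bounded in

$$B(\omega)=\max\Big\{\frac{\|F\|_*}{\sqrt n},\ \frac{\|G\|_*}{\sqrt n},\ \frac{\sqrt n}\sigma,\ \frac{|\ell-\ell_0|}{\sqrt n},\ \frac{|\tau|}n,\ |\nabla\ell|,\ |\nabla R|\Big\}.$$

**Lemma 1.** *There is a constant $K\ge3$ such that $\Lambda(B>K)\le e^{-cn}$.*

*Proof.* The first four terms are covered by (F2), (F4) and (3). Condition on $x,J,G$ with $\sigma\ge c_*\sqrt n$ and $\|J\|,\|G\|_*\lesssim\sqrt n$. Then

$$\|\Gamma\|\lesssim n^{-1},\qquad\|J^+\|\lesssim n^{-1/2},\qquad\|J^+\|_2\lesssim1,\qquad|\lambda|\lesssim n^{-1/2}.$$

Put $\hat\lambda=\lambda/|\lambda|$ and $X=\sum_i\hat\lambda_iH_i$. Define three vectors in $x^\perp$ by

$$a_1=\sum_iH_iJ^+e_i,\qquad\langle a_2,u\rangle=\sum_i\hat\lambda_i\operatorname{tr}(\Pi\,\Theta_i[u]),\qquad a_3=\sum_iH_i\Pi XJ^+e_i.$$

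By (F1), the vectors $\tau,a_1,a_2$ are centered Gaussian, with directional variances $O(n)$, $O(1)$ and $O(n)$ respectively.

For $a_3$, condition also on $X$. By (F2) we may assume $\|X\|\lesssim\sqrt n$. Gaussian regression gives $\mathbb E[H_i\mid X]=b_iX$, where

$$b_i=\frac{d_i(d_i-1)\hat\lambda_i}{\sum_jd_j(d_j-1)\hat\lambda_j^2},\qquad |b|\lesssim1.$$

Thus $a_3$ is conditionally Gaussian with mean $X\Pi XJ^+b$, of norm $O(\sqrt n)$. Conditioning does not increase Gaussian variances, so its directional variances are at most $C\|\Pi XJ^+\|_2^2\lesssim n$. By (F3), outside an event of probability $e^{-cn}$,

$$|a_1|\lesssim\sqrt n,\qquad|\tau|,\ |a_2|,\ |a_3|\lesssim n.$$

It remains to bound the gradients. For any variation,

$$\delta\ell=\operatorname{tr}(J^+\delta J),\qquad\delta\Pi=-J^+\delta J\,\Pi-(J^+\delta J\,\Pi)^T,$$

$$|\delta\lambda|\lesssim n^{-1}\big(\|\delta J\|+|\delta(G(x))|\big),$$

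$$-\delta R=\langle\delta\lambda,\tau\rangle+|\lambda|\Big(\operatorname{tr}(\delta\Pi\,X)+\sum_i\hat\lambda_i\operatorname{tr}(\Pi\,\delta H_i)\Big).\tag{4}$$

First take a unit variation of $(F,G)$. By (F1), $\|\delta J\|_2$, $\|\delta H\|_2$ and $|\delta(G(x))|$ are $O(1)$. Hence $|\delta\ell|\lesssim1$, $|\delta\lambda|\lesssim1/n$ and $\|\delta\Pi\|_2\lesssim n^{-1/2}$. Since $\|X\|_2\lesssim n$ and $\|\Pi\|_2\le\sqrt n$, the bracket in (4) is $O(\sqrt n)$. Therefore $|\delta R|\lesssim1$.

Next move $x$ along a unit vector $u\in x^\perp$, a variation of metric length $\sqrt n$. In a parallel frame, Euler's identity and $F(x)=0$ give

$$\delta J_i=u^TH_i,\qquad\delta H_i=\Theta_i[u]-(d_i-1)(uJ_i+J_i^Tu^T).$$

Thus $\delta\ell=\langle a_1,u\rangle$. Since $J_i\Pi=0$, the bracket in (4) equals $\langle a_2-2a_3,u\rangle$. Also $\|\delta J\|$ and $|\delta(G(x))|$ are $O(\sqrt n)$, so $|\delta\lambda|\lesssim n^{-1/2}$. Both $\delta\ell$ and $\delta R$ are therefore $O(\sqrt n)$, as required. □

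The set $\{B\le4K\}$ is compact, and on it $|R|\lesssim\sqrt n$. We also need the crude fact that the local Lipschitz constant of $B$ on this set is at most $n^C$. To see it, use a frame that is parallel along geodesics from a given point. The entries of $J,H,G(x)$ and their first two derivatives are at most $n^C$ there. The functions $\ell,\tau,R$ are formed from these entries by a bounded number of matrix operations, with $\|\Gamma\|\le1$. Their first two derivatives are therefore also at most $n^C$. The norms and $\sigma$ are $C$-Lipschitz.

## A.2 Proof of Theorem 1

Let $\Phi_t$ be the local flow on $\mathcal O$ of

$$\dot F=G,\qquad\dot G=-F,\qquad\dot x=-J^+G(x).$$

It preserves the condition $F(x)=0$. The velocity $\dot x=-\sum_i\lambda_iJ_i^T$ is normal to $\mathcal M_F$. The spherical Hessian of $F_i$ is $H_i-d_iF_i(x)I$, which equals $H_i$ on $\mathcal M_F$. Hence the divergence of the velocity along $\mathcal M_F$ is $R$, and the volume element of $\mathcal M_F$ is multiplied by $\exp\int_0^tR\circ\Phi_{t'}\,dt'$.

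Rotations of $(F,G)$ preserve $\gamma\otimes\gamma$. By (2), every Borel set $E$ in the domain of $\Phi_t$ therefore satisfies

$$\Lambda(\Phi_tE)=\int_E\exp\Big(\ell-\ell\circ\Phi_t+\int_0^tR\circ\Phi_{t'}\,dt'\Big)d\Lambda.\tag{5}$$

**Lemma 2.** *With $\Lambda$-probability at least $1-e^{-cn}$, the flow exists and satisfies $B\le2K$ for all $|t|\le t_*$.*

*Proof.* We treat positive times; negative times are identical. On $\{B\le4K\}$, the function $B$ changes along the flow at rate at most $n^C$. We can therefore choose a grid $0=t_0<t_1<\dots$ of $[0,t_*]$, of polynomial size, with the following property: if $B\le K$ at time $t_j$, then the flow continues to $t_{j+1}$ with $B\le2K$.

Let $E_j$ be the set of initial points for which $t_j$ is the first grid time with $B>K$. On $E_j$, the exponent in (5) at time $t_j$ is at least $-C\sqrt n$. Hence $\Lambda(E_j)\le e^{C\sqrt n}\Lambda(B>K)$. Sum over $j$ and apply Lemma 1. □

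Now let $F$ be the given system. To a seed $z$ associate $\omega(z)=(F^0,F,x_0)$. The flow from $\omega(z)$ is (1), and it ends at $(F,-F^0,T(z))$.

The polynomial $\langle x_0,\cdot\rangle^{d_i}$ has unit norm and represents evaluation at $x_0$. Consequently $\omega(z)\sim\Lambda$ when $F\sim\gamma$ and $z\sim g$. Moreover, $Y(x_0)\sim\mathcal N(0,I_m)$ and $|y|$ are independent of $\omega(z)$, and the seed is determined by $(F^0,x_0,Y(x_0),|y|)$. Put

$$B^*(z)=\max\Big\{\sup_{0\le t\le t_*}B(\Phi_t\omega(z)),\ \frac{|Y(x_0)|}{\sqrt n},\ \frac{\sqrt n}{|y|}\Big\},$$

with $B^*=\infty$ if the flow does not reach time $t_*$. Define

$$\Omega=\{B^*<4K\},\qquad\chi=\min\{1,(3-B^*/K)_+\}.$$

By continuous dependence on initial conditions, $\Omega$ is open and $\{B^*\le3K\}$ is closed.

**Lemma 3.** *If $z_0\in\Omega$, then (1) has a solution on $[0,t_*]$ for every seed within distance $c\sqrt n$ of $z_0$. On that ball,*

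$$\|D_zF^0\|\lesssim1,\qquad\|D_zx_t\|\lesssim n^{-1/2},\qquad\|D_z^2x_t\|\lesssim n^{-1}.$$

*Proof.* Divide the seed and all polynomials by $\sqrt n$, which leaves (1) unchanged. Along the trajectory of $z_0$, the rescaled systems have bounded $\|\cdot\|_*$ norm, and the matrix in (1) has least singular value at least $1/(4K)$. Because $\|\cdot\|_*\lesssim\|\cdot\|$, such bounds persist when $x$ and the rescaled $F^0$ move by a small constant.

In this neighborhood, the right side of (1) has bounded first and second derivatives in $(t,x,F^0)$. The map from the rescaled seed to $(F^0,x_0)$ also has bounded first and second derivatives, since after rescaling $|y|\ge c$ and $\|Y\|_*\le C$. Gronwall's inequality, applied to (1) and to its first two variational equations, gives existence and bounded derivatives on a ball of constant radius. Undoing the scaling proves the lemma. □

*Proof of Theorem 1.* By Lemma 3, the map $z\mapsto\Phi_t\omega(z)$ has bounded derivative on $\Omega$ in the metric of $\mathcal O$. Hence $\chi$ is $n^C$-Lipschitz, and the function

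$$w_0(z)=\ell(\omega(z))-\ell_0+\int_0^{t_*}R(\Phi_t\omega(z))\,dt$$

satisfies $|w_0|\lesssim\sqrt n$ and $|\nabla w_0|\lesssim1$ on $\Omega$.

For fixed $F$ and $F^0$, the map $x_0\mapsto x_{t_*}$ is a diffeomorphism between open subsets of $\mathcal M_{F^0}$ and $\mathcal M_F$, with Jacobian $\exp\int R$. Apply (2) to $F^0$ and change variables. With $Z_1=Z_0e^{\ell_0}$, we obtain

$$T_\#(\chi e^{w_0}g)=\rho\,\mathrm{vol}_{\mathcal M}/Z_1.$$

Here $\rho(q)\in[0,1]$ is the mean of $\chi$ at the following seed. Draw $F^0\sim\gamma$, recover $x_0$ by flowing backward from $(F,-F^0,q)$, and draw $Y(x_0)$ and $|y|$ independently from their laws. We set $\chi=0$ if the backward flow does not exist.

Average over $F$ and apply (2) at the endpoint. Cauchy–Schwarz, (3) and the backward part of Lemma 2 give

$$\mathbb E_F\int_{\mathcal M}(1-\rho)\,\frac{d\mathrm{vol}}{Z_1}=\mathbb E\big[e^{\ell-\ell_0}(1-\chi)\big]\le e^{-cn},$$

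where the endpoint has law $\Lambda$ in the middle expression. The forward part of Lemma 2 gives $\mathbb E_F\,g(\chi<1)\le e^{-cn}$. Both estimates also use that $|Y(x_0)|\le2K\sqrt n$ and $|y|\ge\sqrt n/(2K)$, except with exponentially small probability.

By Markov's inequality, outside a set of $F$ of measure $e^{-cn}$, the constraints have full rank on $\mathcal M$ and both averaged quantities are at most $e^{-cn}$. These are the typical systems. For them,

$$\mathrm{vol}(\mathcal M)/Z_1=\int\chi e^{w_0}dg+O(e^{-cn})=e^{O(\sqrt n)}.$$

Taking $w=w_0-\log(\mathrm{vol}(\mathcal M)/Z_1)$ proves (a), (b) and (c). □

## A.3 Proof of Theorem 2

*Step 1: absorbing the potential.* Normalize $U(0)=0$ and put $u=U\circ T$. On the balls of Lemma 3,

$$|u|\le\kappa n,\qquad|\nabla u|\le C\kappa\sqrt n,\qquad\|D^2u\|\le C\kappa,$$

with $C$ independent of $\kappa$. For small $\kappa$ and all $z,z_0\in\Omega$, it follows that

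$$u(z)\ge u(z_0)+\langle\nabla u(z_0),z-z_0\rangle-\tfrac14|z-z_0|^2.\tag{6}$$

For $|z-z_0|\le c\sqrt n$ this uses the third bound, and otherwise it uses the first two.

For $z\in\mathcal Z$, let $\tilde u(z)$ be the maximum of $-\kappa n$ and the supremum over $z_0\in\Omega$ of the right side of (6). Then $\tilde u=u$ on $\Omega$, $|\tilde u|\le2\kappa n$, and $\tilde u+|z|^2/4$ is convex. The probability measure $\tilde g\propto e^{-\tilde u}g$ is therefore $\frac12$-strongly log-concave.

Such a measure satisfies the Gaussian isoperimetric and Poincaré inequalities up to absolute constants [4]. In particular, a set of measure $\delta\le1/2$ has perimeter at least $c\delta\sqrt{\log(1/\delta)}$. By the coarea formula, every $\varphi\ge0$ of locally bounded variation satisfies

$$\int|D\varphi|\,d\tilde g\ge c\sqrt{\log(1/\delta)}\int\varphi\,d\tilde g\qquad\text{if }\tilde g(\varphi>0)\le\delta\le\tfrac12.\tag{7}$$

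Let $c_0$ be the exponent in Theorem 1, and take $\kappa\le c_0/8$. Below, $\epsilon$ denotes any quantity at most $e^{-c_0n/4}$. We have $\tilde g(\chi<1)\le e^{-c_0n/2}$, and $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$. All integrals below that contain $\nabla\chi$ are thus at most $\epsilon$.

The map $T$ sends $\chi e^w\tilde g$ to $\rho\pi'$, where $\pi'=e^{-U}\pi_0/\int e^{-\tilde u}dg$. Here $\int\rho\,d\pi'=e^{O(\sqrt n)}$ and $\int(1-\rho)\,d\pi'\le e^{-c_0n/2}$. After adding a constant of size $O(\sqrt n)$ to $w$, the measure $\nu=\chi e^w\tilde g$ satisfies

$$T_\#\nu=\rho\pi,\qquad\int(1-\rho)\,d\pi\le\epsilon.\tag{8}$$

*Step 2: moments of the weight.* Let $\bar w=\int\chi w\,d\tilde g$. The Poincaré inequality gives $\operatorname{Var}_{\tilde g}(\chi w)\le C$. Hence $\varphi=\chi\,(e^{2|w-\bar w|}-e^{2t})_+$ is positive on a set of measure at most $C/t^2+\epsilon$. Also

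$$\int|\nabla\varphi|\,d\tilde g\le C\int\varphi\,d\tilde g+Ce^{2t}+\epsilon.$$

For a large constant $t$, inequality (7) absorbs the first term on the right. This gives $\int\chi e^{2|w-\bar w|}d\tilde g\le C$. Since the mass of $\nu$ lies in $[1/2,1]$, it follows that $|\bar w|\le C$. Therefore

$$\int\chi e^{2|w|}\,d\tilde g\le C.\tag{9}$$

*Step 3: cuts in seed space.* Assume $a\ge e^{-c_0n/8}$. Let $E\subset\Omega$ have locally finite perimeter in $\Omega$, and suppose that $\nu(E)$ and $\nu(\Omega\setminus E)$ are at least $a/2$. Let $p$ be its perimeter in $\Omega$, weighted by the density of $\nu$. We claim that

$$p\ge c\,a\sqrt{\log(1/a)}.\tag{10}$$

Replacing $E$ by $\Omega\setminus E$ if necessary, assume $\delta=\tilde g(E)\le1/2$. Applying (7) to $1_E\chi e^w$ gives

$$c\sqrt{\log(1/\delta)}\,\nu(E)\le p+C\nu(E)+\epsilon.$$

If $\delta$ is below a small constant $\delta_0$, this yields $p\ge c\,\nu(E)\sqrt{\log(1/\delta)}$. Hölder's inequality and (9) give $\delta\le C\nu(E)^{2/3}+\epsilon$. Together with $\delta\le\delta_0$, this shows $\log(1/\delta)\ge c\log(2/\nu(E))$. Since $t\sqrt{\log(2/t)}$ increases on $(0,1]$, the claim follows in this case.

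If $\delta>\delta_0$, apply (7) to $1_E\chi\min(1,e^{w+t})$. By (9), the subset of $\Omega$ where $w<-t$ has measure at most $Ce^{-2t}+\epsilon$. We obtain

$$c(\delta_0-Ce^{-2t}-\epsilon)\le e^tp+Ce^{-2t}+\epsilon.$$

A large constant $t$ gives $p\ge c$, which again implies (10).

*Step 4: return to the manifold.* Let $f=\min\{1,\operatorname{dist}(\cdot,A_0)/r\}$. The function $f\circ T$ is locally Lipschitz on $\Omega$, with gradient at most $C/(r\sqrt n)$. Its gradient vanishes almost everywhere on $T^{-1}(A_0\cup A_1)$. By (8), the set $\{f\circ T>t\}$ meets the conditions of Step 3 for almost every $t\in(0,1)$. The coarea formula now gives

$$c\,a\sqrt{\log(1/a)}\le\int|\nabla(f\circ T)|\,d\nu\le\frac C{r\sqrt n}\,\pi\big(\mathcal M\setminus(A_0\cup A_1)\big).$$

Finally, suppose that no component has measure at least $1-e^{-cn}$. Then the components can be split into two groups, each of measure at least $e^{-cn}$. These groups are at infinite distance and cover $\mathcal M$, which contradicts the inequality. □

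## A.4 Proof of Theorem 3

Set $\sigma_0=1/(8K)$ and $s=h\sqrt n$. A typical $F$ has $\|F\|_*\lesssim\sqrt n$, because $\Omega$ is nonempty. On $\mathcal M$ we have $DF(q)q=0$, so regularity means $\sigma\ge\sigma_0\sqrt n$.

Call $q$ *good* if $\sigma\ge2\sigma_0\sqrt n$. Points of $\mathcal M$ within a small constant Euclidean distance of a good point are regular. Every point of $T(\Omega)$ is good. By (8), the remaining points have $\pi$-measure at most $\epsilon$.

*Local charts.* The constraint map $q\mapsto(F(q)/\sqrt n,\ (|q|^2-1)/2)$ has bounded derivatives on the ball of radius $2$. At a regular $q$, its Jacobian has least singular value at least $c$. The implicit function theorem, proved by contraction, gives a constant $r_0$ and a chart

$$\xi\mapsto q+\xi+\eta(\xi)\in\mathcal M,\qquad\xi\in T_q\mathcal M,\quad|\xi|\le r_0.$$

The chart contains every point of $\mathcal M$ within Euclidean distance $r_0$ of $q$. The function $\eta$ is normal to $T_q\mathcal M$, has $\eta(0)=0$ and $D\eta(0)=0$, and has derivatives up to order seven bounded by $C$. Since $s\to0$, the solution in step 3 of Algorithm 1 is unique when it exists.

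*Detailed balance.* Write $b(q)=\Pi_q\nabla\hat U(q)$, and let $\phi_h$ be the density of $\mathcal N(0,h^2I_N)$. On the chart, the proposal has density

$$Q(q,q')=\phi_h(hv)\,j(q,q'),\qquad hv=\Pi_q(q'-q)+\tfrac{h^2}2b(q),$$

with respect to volume. Here $j$ is the product of the cosines of the principal angles between the two tangent spaces, and so is symmetric, as in [18]. The reverse move uses the momentum $-v'$. The ratio in step 5 is therefore the Metropolis–Hastings ratio. The distance and regularity tests are symmetric in $(q,q')$, so detailed balance holds.

Let $P'$ be the kernel without the initial coin toss.

**Lemma 4.** *For a sufficiently small constant $\beta$, any two good points at distance less than $h/20$ satisfy $\|P'(q_0,\cdot)-P'(q_1,\cdot)\|_{TV}\le0.3$.*

*Proof.* The constants in this proof do not depend on $\beta$. We first show that a proposal from a good point $q$ is accepted with probability at least $0.9$.

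Except with probability $e^{-n/2}$ we have $|v|\le2\sqrt n$. On this event $\xi=\Pi_q(q'-q)=hv+O(s^2)$, and the tests in step 3 are passed.

Suppose that $f_k(\xi)=O(|\xi|^k)$, that $k$ is odd, and that $f_k$ has bounded derivatives up to order $k+1$. On the same event, $f_k(\xi)$ differs by $O(s^{k+1})$ from its degree-$k$ Taylor term evaluated at $hv$. That term is odd in $v$ and so has mean zero. The Gaussian Poincaré inequality gives

$$\mathbb E\big[|f_k(\xi)|;\ |v|\le2\sqrt n\big]\lesssim hs^{k-1}+s^{k+1}.\tag{11}$$

Put $\eta'=(I-\Pi_{q'})(q'-q)$. Since $\xi+D\eta(\xi)\xi$ is tangent at $q'$,

$$\eta'=(I-\Pi_{q'})\big(\eta-D\eta(\xi)\xi\big)=-\eta+O(|\xi|^3).$$

Expanding $|v|^2$ and $|v'|^2$, the energy error is

$$\Delta=\frac{|\eta|^2-|\eta'|^2}{2h^2}+\Big[U(q')-U(q)-\tfrac12\langle b(q)+b(q'),q'-q\rangle\Big]+\frac{h^2}8\big(|b(q')|^2-|b(q)|^2\big).$$

The first term has the form $f_5/h^2$.

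For Constrained Langevin, the bracket is the trapezoid-rule error for $U$ along the chord, plus $\frac12\langle\nabla U(q),\eta\rangle+\frac12\langle\nabla U(q'),\eta'\rangle$. It therefore has the form $nf_3$. The last term has the form $h^2n^2f_1$. Since $h\le s^2$ for large $n$, estimate (11) bounds the contribution of each of the three terms by $Cns^4=C\beta^4$.

For Constrained Metropolis, the bracket has the form $nf_1$ and the last term vanishes. With $h=\beta/n$, estimate (11) bounds the total by $C\beta$. In both cases the acceptance bound follows from $1-\min(1,e^{-\Delta})\le|\Delta|$.

Next join $q_0$ to $q_1$ by a path of length at most $h/20$. Its points are regular. Let $\mathcal B=\{q'\in\mathcal M:|q'-q_0|\le3s\}$. For $q$ on the path, $q'\in\mathcal B$ and a unit tangent vector $e$ at $q$,

$$\partial_e\log Q(q,q')=\frac{\langle v,e\rangle}h-\frac{\langle v,(\partial_e\Pi_q)\eta\rangle}h-\frac h2\langle v,\partial_eb\rangle+\partial_e\log j.$$

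Here we used $\Pi(\partial_e\Pi)\Pi=0$. We have $|v|\lesssim\sqrt n$, $|\eta|\lesssim s^2$, $\|\partial_e\Pi\|\lesssim1$ and $|\partial_eb|\lesssim n$. The two middle terms are thus $O(ns)$. So is the last, because $j^2=\det(I-L^TL)$, where $L=(I-\Pi_q)|_{T_{q'}\mathcal M}$ satisfies $\|L\|\lesssim s$ and $\|\partial_eL\|\lesssim1$. As $nsh\le\beta^2$,

$$\int_{\mathcal B}|\partial_eQ|\,d\mathrm{vol}\le\frac1h+Cns\le\frac2h.$$

The two proposal densities therefore differ by at most $0.1$ in $L^1(\mathcal B)$. Each proposal loses mass at most $0.1$ to rejection, and all accepted moves from $q_0$ lie in $\mathcal B$. The two kernels thus share mass at least $0.7$. □

*Conductance.* Let $\pi(A)=a\in[\zeta,1/2]$, where $\zeta=e^{-c_0n/16}$. Let $A_0$ and $A_1$ be the good points of $A$ and $A^c$, respectively, from which $P'$ crosses to the other side with probability less than $1/3$. By Lemma 4 these sets are at distance at least $h/20$.

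If either has measure less than $a/2$, the stationary flow across the cut is at least $(a/2-\epsilon)/3$. Otherwise, Theorem 2 shows that the complement of $A_0\cup A_1$ has measure at least $csa$. Its good points cross with probability at least $1/3$, so the flow is at least $(csa-\epsilon)/6$. In both cases

$$\int_AP(q,A^c)\,\pi(dq)\ge cs\,a.$$

We now use the following result of Lovász and Simonovits [15]. Suppose that a lazy reversible chain has flow at least $\theta(\pi(A)-\zeta)$ out of every set with $\zeta<\pi(A)\le1/2$. Then its distance from $\pi$, after $t$ steps from a $W$-warm start, is at most $W\zeta+W(1-\theta^2/2)^t$. Here $\theta=cs$, and $s^2$ equals $\beta^2/\sqrt n$ or $\beta^2/n$. This proves Theorem 3. □

## A.5 Proof of Theorem 4

Restrict to the event that $\chi(z)=1$ and that the momentum in step 3 of Algorithm 2 has norm at most $2\sqrt n$. Its probability is at least $1-e^{-cn}$. By Theorem 1, the law of $q=T(z)$ restricted to this event is at most $e^{C\sqrt n}\pi_0$.

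By the derivative bounds in the proof of Lemma 3, Euler's method has error at most a constant times its time step. Near the good point $q$, Gauss–Newton iteration for the constraint map of A.4 converges quadratically. It moves a total distance bounded by a constant times the initial residual. With $Cn^{3/4}$ Euler steps, step 2 therefore returns a point $\tilde q\in\mathcal M$ with $|\tilde q-q|\le h$.

Let $q'$ be the proposal from $\tilde q$, and let $Q$ now denote the proposal density for $\hat U=0$. Then $q'$ is regular, $|q'-q|\le4s$, and

$$|\Pi_{\tilde q}(q'-\tilde q)|^2\ge|q'-\tilde q|^2-Cs^4\ge|\Pi_{q'}(q-q')|^2-C(sh+s^4).$$

We have $(sh+s^4)/h^2\lesssim\sqrt n$. At these distances $e^{-Cns^2}\le j\le1$, and $ns^2\le\sqrt n$. Hence

$$Q(\tilde q,q')\le e^{C\sqrt n}\,Q(q',q).$$

Integrate over the law of $q$, and use that $Q(q',\cdot)$ has mass at most one. The restricted law of $q'$ is then at most

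$$e^{C\sqrt n}\pi_0\le e^{C\sqrt n+2\kappa n}\pi.$$

The output of Algorithm 2 is thus within $e^{-cn}$ of an $e^{3\kappa n}$-warm distribution.

Decreasing $\kappa$ only shrinks the class of admissible potentials, so the constant $c$ of Theorem 3 remains valid. Choose $\kappa$ with $3\kappa\le c/2$. For $t\ge n^{3/2}$, Theorem 3 bounds the remaining error by $2e^{-cn/2}$. □
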